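# When the Cut Layer Meets Client Drift: Provable Orderings and a Phase Transition in SplitFed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** SplitFed learning (SFL) divides a network at a cut layer between clients and a server. Huang, Tian and Tang observed that their algorithm, MiniBatch-SFL, performs better with a later cut, although a later cut synchronizes fewer layers. Other experiments on SFL favor earlier cuts. We prove an ordering in each direction, according to whether one model can fit all clients.

When the clients conflict, each aggregation unbalances the layers and amplifies future client drift. For a class of deep linear and ReLU networks trained with full batches and a small step size $\eta$, we determine how long the model stays near the optimum. If the first layer starts smallest, this lifetime strictly increases with the cut position, and the gradient divergence strictly decreases. There is a phase transition at half the depth. For a balanced diagonal network of depth $L$ cut after layer $\ell$, the lifetime has order $\eta^{-2}$ before the midpoint, $\eta^{-2}\log(1/\eta)$ at it, and $\eta^{-L/(L-\ell)}$ after it.

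When one model fits all clients, we determine the round complexity of every cut on every smooth convex instance, up to universal constants and for any batch size. An earlier cut then loses at most a constant factor to a later cut or to FedAvg, and it can gain an unbounded factor.

## I. Introduction

In SFL [2], clients train the first layers of a network and a main server trains the rest. In MiniBatch-SFL [1], the server-side layers follow the averaged gradient at every step. The client-side layers are averaged once per round, as in FedAvg [3]. The cut therefore decides which layers can drift on non-IID data. Our understanding of this choice has two limitations.

**Limitation 1: conflicting evidence.** The experiments in [1] found that a later cut gives higher accuracy and smaller gradient divergence, and [4] found the same for other SFL variants. The experiments in [5], [6] mostly favor earlier cuts.

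**Limitation 2: upper bounds cannot rank cuts.** Existing convergence bounds either have no explicit dependence on the cut [1], [4], or charge a penalty for each client-side layer [7], [8]. Ranking two cuts requires an upper bound for one and a lower bound for the other on the same data. Both [4] and [5] leave a theory of the cut layer open.

We study three questions about MiniBatch-SFL.

- **Q1** Can a later cut provably reduce the harm done by client drift?
- **Q2** How large is this effect, and at which depth does it set in?
- **Q3** When is an earlier cut a safe choice, and how much can it gain over FedAvg?

Q1 and Q2 are difficult because the smoothness constant along the trajectory grows to order $1/\eta$, however small $\eta$ is. We handle this by changing coordinates in every round. Q3 requires a lower bound that holds for each individual instance.

Our contributions are as follows.

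- For conflicting clients, we strictly order all cuts of a class of deep networks. A later cut has a longer lifetime and a smaller gradient divergence (Theorem 1). To our knowledge, this is the first proof that client drift can produce both trends reported in [1].
- We find the order of the lifetime for every cut of a balanced diagonal network, with a phase transition at $\ell=L/2$ (Theorem 2). The transition persists, in a weaker quantitative form, on open sets of initializations (Proposition 3).
- For clients with a common solution, we characterize the round complexity instance by instance and show that it is monotone in the cut up to a universal constant (Theorem 3). This also holds locally for arbitrary smooth architectures (Corollary 1).

Section II reviews related work and Section III describes the algorithm. Sections IV and V treat the two regimes. Longer proofs follow the references.

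## II. Related Work

Dachille et al. [5] show that SFL-V1 coincides with FedAvg at every cut. The closest theoretical comparison of cuts is by Liang et al. [9]. They give stability bounds for SFL-V2 and show that the risk ranking of two cuts on quadratic problems can reverse with the sample size. In SFL-V2, moving a layer to the clients divides the weight of its gradients by the number of clients, so cuts differ even on identical data. MiniBatch-SFL weights both sides equally, and the effect in Section IV comes from heterogeneity alone.

Gradient flow conserves differences of squared layer norms [10], [11]. Finite steps and gradient noise break these laws [12], [13]. Motion along a manifold of minimizers on the time scale $\eta^{-2}$ is studied in [14], and for local SGD with IID workers in [15]. Backward error analysis indicates that FedAvg increases gradient dispersion and sharpness [16]. We build on these ideas. We compare the slow motion across cuts and follow it beyond every fixed compact set, until the loss rises by a constant.

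Under interpolation, [17], [18] analyze local gradient methods, and [19] studies minimax complexity. Theorem 3 instead compares cuts on each instance. It uses a layer-restricted version of the personalization objective of [20], and a constant analogous to linear regularity for projection methods [21].

## III. MiniBatch-SFL Algorithm

### A. Preliminaries

There are $N$ clients with weights $p_n>0$ summing to one. We write $\mathbb E_n$ and $\operatorname{Var}_n$ for the weighted mean and total variance over clients. Client $n$ has mini-batch loss $f_n(w;\zeta_n)$ with mean $f_n(w)$, and $F=\mathbb E_nf_n$. The model $w$ has $L$ layers, and $\nabla_j$ is the gradient in layer $j$. Cut $\ell$ places layers $1,\dots,\ell$ on the clients.

### B. Algorithm Description

We use the algorithm of [1] with a common constant step size $\eta$. Round $r$ starts with $z_n=w^r$ for all $n$. It then performs $K$ steps of

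$$
z_{n,j}\leftarrow z_{n,j}-\eta\begin{cases}\nabla_jf_n(z_n;\zeta_n),&j\le\ell,\\ \mathbb E_{n'}\nabla_jf_{n'}(z_{n'};\zeta_{n'}),&j>\ell.\end{cases}\tag{1}
$$

Finally, the fed server aggregates, giving $w^{r+1}=\mathbb E_nz_n$. The case $\ell=L$ is FedAvg, and $\ell=0$ is MiniBatch SGD. A superscript $+$ denotes a value one round later.

## IV. Convergence Analysis with Conflicting Clients

In this section gradients are full-batch, $K\ge2$ is fixed, $1\le\ell\le L$, and $\eta\to0$.

### A. Assumptions

A *branch network* has $m$ branches. Branch $i$ has first-layer weights $u_i\in\mathbb R^d$ and a scalar weight $a_{i,j}$ in each layer $j=2,\dots,L$. The losses have the form

$$
f_n(w)=\phi_n(\beta),\qquad \beta=(\beta_1,\dots,\beta_m),\qquad \beta_i=a_{i,2}\cdots a_{i,L}\,u_i .
$$

The functions $\phi_n$ may couple the branches and need not be convex. Put $\phi=\mathbb E_n\phi_n$. The class contains three standard models.

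1. *Diagonal linear networks* are the case $d=1$.
2. *Fully connected linear networks* with scalar output, any widths and balanced initialization [11] are the case $m=1$. Balance, $W_{j+1}^\top W_{j+1}=W_jW_j^\top$, forces $W_1=o_1u^\top$ and $W_j=a_jo_jo_{j-1}^\top$ for unit vectors $o_j$, with $|a_j|=\|u\|$. All gradients have the same form, so the algorithm preserves this parametrization.
3. *Parallel ReLU networks* $x\mapsto\sum_i\pm a_{i,L}\sigma(\cdots\sigma(a_{i,2}\sigma(u_i^\top x)))$ with $a_{i,j}>0$ compute $\sum_i\pm\sigma(\beta_i^\top x)$. They are smooth wherever no training input lies on a kink.

**Assumption 1** (Centralized training converges). The gradient flow of $F$ from $w^0$ converges to a point $w^\infty$ whose product $\beta^*$ has nonzero blocks. Each $\phi_n$ is $C^3$ near the closure of the path of $\beta$, and $\nabla^2\phi(\beta^*)\succ0$.

Thus $\beta^*$ is a strict local minimizer. Let $F^*=\phi(\beta^*)$, $G_n=\nabla\phi_n(\beta^*)$ and $H_n=\nabla^2\phi_n(\beta^*)$, so that $\mathbb E_nG_n=0$. Define

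$$
V_i=\|\beta_i^*\|^2\,\mathbb E_n\|G_{n,i}\|^2,\qquad \rho_iV_i=\mathbb E_n\langle\beta_i^*,G_{n,i}\rangle^2 .
$$

For $1\le j\le L$, define the $m\times m$ matrix

$$
(B_j)_{ii'}=\mathbb E_n\langle\beta_i^*,(H_n)_{ii'}G_{n,i'}\rangle+\mathbf 1_{i=i'}\,(1-1/j)\,\mathbb E_n\|G_{n,i}\|^2 .
$$

**Assumption 2** (Generic conflict). We have $\rho_iV_i>0$ for all $i$, and all principal minors of $B_1,\dots,B_L$ are nonzero.

The first condition says that the clients disagree about the scale of each branch. It gives $0<\rho_i\le1$. The second rules out exact cancellation of the leading drift bias. Given the first condition, it excludes only a null set of Hessians. Indeed, each minor is a polynomial in the $H_n$, and it is positive when $H_n$ is block diagonal with blocks $\beta_i^*G_{n,i}^\top+G_{n,i}\beta_i^{*\top}$. As an example, two equally weighted clients with $\phi_1=(\beta+1)^2/2$ and $\phi_2=(\beta-2)^2$ satisfy Assumption 2 for every $L$.

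**Assumption 3** (The first layer starts smallest). At initialization, $\|u_i\|\le|a_{i,j}|$ for all $i,j$. The inequalities are strict in every branch with $\rho_i=1$.

This covers an open set of initializations. It also covers every balanced network of type 2, unless all $G_n$ are parallel to $\beta^*$.

Training approaches $F^*$ on the time scale $1/\eta$. We measure how long it remains there by the **lifetime**

$$
T_\ell=\inf\{r\ge\eta^{-3/2}:\ F(w^r)>F^*+\varepsilon\}.
$$

Here $\varepsilon>0$ is any sufficiently small constant, independent of $\eta$. The restriction on $r$ removes the initial descent.

### B. Theoretical Performance Bound

Put $q_{i,1}=\|u_i\|^2$ and $q_{i,j}=a_{i,j}^2$. The *imbalances* $D_{i,j}=q_{i,j}-q_{i,1}$ are conserved by gradient flow. Aggregation changes them as follows.

**Lemma 1** (Balance identity). *Fix a branch $i$. Let $g_{n,j}^k$ be the gradient of $f_n$ in layer $j$ of this branch at step $k$ of a round. Then $q_{i,j}^+-q_{i,j}=X_i-\eta^2Y_{i,j}$, where $X_i$ does not depend on $j$ and*

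$$
Y_{i,j}=\begin{cases}\operatorname{Var}_n\big(\sum_kg_{n,j}^k\big)-\sum_k\mathbb E_n\|g_{n,j}^k\|^2,&j\le\ell,\\[2pt] -\sum_k\|\mathbb E_ng_{n,j}^k\|^2,&j>\ell.\end{cases}
$$

*Proof.* The inner product of a layer's current weights with $g_{n,j}^k$ equals $\langle\beta_i,\nabla_{\beta_i}\phi_n\rangle$ at the current model of client $n$. This is the same for every $j$. Expanding the mean squared norm along (1) therefore gives a common first-order term $X_i$, plus the squared steps. Aggregation then subtracts the variance of each client-side layer. ∎

Near $\beta^*$, the gradients have mean close to zero and change little within a round. Hence $Y_{i,j}$ is about $K(K-1)\mathbb E_n\|g^0_{n,j}\|^2$ on the client side and negligible on the server side. Client-side layers thus shrink relative to server-side layers while the product stays fixed. A smaller layer has a larger gradient, so it drifts further and shrinks faster.

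To make this precise, let $Q_i(D_i)$ be the unique root $q>\max\{0,-\min_jD_{i,j}\}$ of

$$q\prod_{j\ge2}(q+D_{i,j})=\|\beta_i^*\|^2.$$

It is smooth and strictly decreasing in each $D_{i,j}$. Consider the *slow system*

$$
\frac{dD_{i,j}}{ds}=\frac{V_i}{Q_i(D_i)}-\mathbf 1_{j\le\ell}\,\frac{\rho_iV_i}{Q_i(D_i)+D_{i,j}},\tag{2}
$$

started from the imbalances of $w^0$. Let $s_\ell\in(0,\infty]$ be its maximal time of existence, and put $h=K(K-1)\eta^2$.

**Proposition 1.** *Under Assumptions 1–2, fix $\bar s<s_\ell$. Uniformly over $\eta^{-3/2}\le r\le\bar s/h$,*

$$\beta^r=\beta^*+O(\eta),\qquad D^r=D(hr)+O(\eta).$$

**Proposition 2.** *Under Assumptions 1–3 with $L\ge3$, we have $s_1<s_2<\dots<s_L<\infty$. For $0<s<s_\ell$, each $Q_i(D_i(s))$ is strictly larger under cut $\ell+1$ than under cut $\ell$.*

**Theorem 1** (Later cuts last longer). *Let Assumptions 1–3 hold and $L\ge3$.*

*(i) For every cut,*

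$$\lim_{\eta\to0}K(K-1)\eta^2\,T_\ell=s_\ell,\qquad 0<s_1<s_2<\dots<s_L<\infty .$$

*At round $T_\ell$, when the excess loss under cut $\ell$ exceeds $\varepsilon$, the excess loss under every later cut is still $O(\eta^2)$.*

*(ii) For $0<s<s_\ell$, the largest layerwise gradient divergence, $\max_j\mathbb E_n\|\nabla_jf_n-\nabla_jF\|^2$, at round $\lfloor s/h\rfloor$ has a limit as $\eta\to0$. This limit is strictly smaller under cut $\ell+1$ than under cut $\ell$.*

**Theorem 1 answers Q1.** A server-side layer does not drift, but it grows and amplifies the drift of the layers below it. Moving that layer to the clients exposes it to the same shrinkage as the others, which slows the feedback.

### C. Choice of Cut Layer: Answering Q2

Assumption 3 excludes an exact tie between the layers. At a tie, the cut changes the order of magnitude of the lifetime.

**Theorem 2** (Phase transition at half the depth). *Let $d=1$ and $L\ge2$, and let the $L$ weights of each branch be equal at initialization. Under Assumptions 1–2, for small $\eta$,*

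$$
T_\ell\asymp\begin{cases}\eta^{-2},&1\le\ell<L/2,\\ \eta^{-2}\log(1/\eta),&\ell=L/2,\\ \eta^{-L/(L-\ell)},&L/2<\ell<L,\end{cases}
$$

*and $T_L=\infty$. The implied constants do not depend on $\eta$.*

For $L=6$, the five proper cuts have lifetimes of order $\eta^{-2}$, $\eta^{-2}$, $\eta^{-2}\log(1/\eta)$, $\eta^{-3}$ and $\eta^{-6}$. These exponents require exact equality of the initial weights. The location of the transition does not.

**Proposition 3.** *In the setting of Theorem 1, suppose that $\chi^2\le q_{i,j}/q_{i,1}-\rho_i\le\chi$ at $w^\infty$ for all $i$ and all $j\ge2$. Put $\Lambda=\log(1/\chi)$. For small $\chi$,*

$$
s_\ell\asymp\begin{cases}1,&\ell<L/2,\\ \log\Lambda,&\ell=L/2,\\ \Lambda^{2\ell/L-1},&L/2<\ell\le L,\end{cases}
$$

*with constants depending only on $L$, the $V_i$ and the $\|\beta_i^*\|$.*

**Theorem 2 and Proposition 3 answer Q2.** For balanced or nearly balanced layers, cuts in the first half are equivalent up to constants. From the midpoint on, each additional client-side layer gains an unbounded factor.

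## V. Performance under Interpolation: Answering Q3

We now allow any partition of the parameters into layers, any $K\ge1$ and any $0\le\ell\le L$. Mini-batches are drawn from finite datasets, independently at each step.

**Assumption 4** (Common solution). Every $f_n(\cdot;\zeta_n)$ is convex, nonnegative and $S$-smooth, and $\eta\le1/(2S)$. The set $\mathcal W=\{F=0\}$ is nonempty and is not the whole space.

No bound on gradient divergence is assumed. Write $\operatorname{dist}(w)$ for the distance to $\mathcal W$. The *halving time* $R_\ell$ is the least $r$ such that $\mathbb E\operatorname{dist}(w^r)^2\le\operatorname{dist}(w^0)^2/4$ for every $w^0$. Define

$$
\Phi_\ell(w)=\min_{(v_n)}\ \mathbb E_n\big[2\eta K f_n(w+v_n)+\|v_n\|^2\big],\qquad 
\kappa_\ell=\sup_{w\notin\mathcal W}\frac{\operatorname{dist}(w)^2}{\Phi_\ell(w)} .
$$

The minimum is over perturbations supported on layers $1,\dots,\ell$ with $\mathbb E_nv_n=0$. Thus $\kappa_\ell$ is large when the clients can hide a global error by local changes that aggregation erases. Both $R_\ell$ and $\kappa_\ell$ may be infinite.

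**Theorem 3** (Earlier cuts are never much slower). *Under Assumption 4,*

$$\max\{1,\kappa_\ell/4\}\le R_\ell\le17\kappa_\ell+8 .$$

*Moreover $\kappa_0\le\kappa_1\le\dots\le\kappa_L$. Hence $R_\ell\le76R_{\ell'}$ whenever $\ell\le\ell'$.*

For least squares, $f_n(w)=\frac12\|J_nw-y_n\|^2$, the constant is explicit. Let $J_{n,j}$ consist of the columns of $J_n$ in layer $j$, and let $J^{(j)}$ stack the matrices $\sqrt{p_n}J_{n,j}$. Put

$$\Theta_j=J^{(j)}J^{(j)\top},\qquad \Theta=\sum_j\Theta_j,\qquad \widetilde\Theta_j=\operatorname{blockdiag}_n(J_{n,j}J_{n,j}^\top).$$

**Corollary 1.** *(i) If $\Theta\succ0$, then*

$$
\kappa_\ell=\lambda_{\max}\Big(\Theta^{-1}\Big[\frac{I}{\eta K}+\sum_{j\le\ell}(\widetilde\Theta_j-\Theta_j)\Big]\Big).
$$

*(ii) Consider any $C^2$ network with squared loss, and a zero-loss point $w^*$ at which its Jacobian on the training data has full row rank. The least $r$ with*

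$$\limsup_{w^0\to w^*,\ w^0\notin\mathcal W}\ \frac{\mathbb E\operatorname{dist}(w^r)^2}{\operatorname{dist}(w^0)^2}\le\frac14$$

*equals $R_\ell$ for the network linearized at $w^*$. It therefore obeys Theorem 3, with $S$ taken from the linearized losses.*

The gain from an early cut can be unbounded. Take the predictor $w_1x+w_2$ and two equally weighted clients with one class each. They hold the samples $(\gamma,1)$ and $(-\gamma,-1)$, where $0<\gamma\le1$. The vectors $(1,1)$ and $(1,-1)$ diagonalize all matrices above, which gives

$$
\kappa_1=\max\Big\{\frac1{\eta K}+\gamma^2,\ \frac1{\eta K\gamma^2}\Big\},\qquad \kappa_2\ge\frac1{\gamma^{2}} .
$$

With the bias on the server and $\eta K\ge\gamma^{-2}$, the halving time is at most $42$. For FedAvg it is at least $1/(4\gamma^2)$, for every $K$ and every admissible $\eta$. **Together with Theorem 3, this answers Q3.**

## VI. Conclusion

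We proved two opposite orderings of the cuts in MiniBatch-SFL. With a common solution, an earlier cut is optimal up to a universal constant on every smooth convex instance. With conflicting clients and a branch network, aggregation unbalances the layers and later cuts last longer, with a transition at half the depth.

Three questions remain. First, Theorems 1 and 2 use full batches and constant steps, so the effect of noise and weight decay on the ordering is open. Second, we do not treat general fully connected ReLU networks with conflicting clients, or the dynamics after round $T_\ell$. Third, we have not tested whether this mechanism causes the ResNet results of [1]. Lemma 1 suggests a direct test, which is to track layer norms on both sides of the cut.

## References

[1] C. Huang, G. Tian, M. Tang. When MiniBatch SGD meets SplitFed learning: Convergence analysis and performance evaluation. arXiv:2308.11953, 2023.

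[2] C. Thapa, M. A. P. Chamikara, S. Camtepe, L. Sun. SplitFed: When federated learning meets split learning. AAAI, 2022.

[3] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[4] P. Han, C. Huang, G. Tian, M. Tang, X. Liu. Convergence analysis of split federated learning on heterogeneous data. NeurIPS, 2024.

[5] J. Dachille, C. Huang, X. Liu. The impact of cut layer selection in split federated learning. arXiv:2412.15536, 2024.

[6] H. Ramesh, S. Murugaiyan, J. Dass. Unveiling the depth-performance dilemma in split-federated fine-tuning of LLMs. arXiv:2608.22188, 2026.

[7] Z. Lin et al. Hierarchical split federated learning: Convergence analysis and system optimization. arXiv:2412.07197, 2024.

[8] Online model splitting and layer migration for split federated learning in wireless networks. arXiv:2612.27874, 2026.

[9] Y. Liang et al. How cut layers and protocols shape the generalization of split learning. arXiv:2612.36372, 2026.

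[10] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

[11] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.

[12] D. Kunin et al. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.

[13] L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.

[14] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[15] X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does local SGD generalize better than SGD? ICLR, 2023.

[16] Convergence analysis of federated learning methods using backward error analysis. arXiv:2503.03139, 2025.

[17] T. Qin, S. R. Etesami, C. A. Uribe. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719, 2022.

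[18] H. Zhu, H. Vardhan, A. Mazumdar. Effectiveness of distributed gradient descent with local steps for overparameterized models. arXiv:2412.07971, 2024.

[19] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

[20] F. Hanzely, P. Richtárik. Federated learning of a mixture of global and local models. arXiv:2002.05516, 2020.

[21] H. Bauschke, J. Borwein. On projection algorithms for solving convex feasibility problems. SIAM Review, 1996.

[22] H. L. Smith. *Monotone Dynamical Systems.* AMS, 1995.

[23] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.

## VII. Proof of Proposition 1

### A. Preliminaries

Constants $c,C>0$, and those implied by $O$ and $\asymp$, may depend on the instance but not on $\eta$ or the round. At the start of a round, put

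$$e=F-F^*,\qquad t_{i,j}=\eta/q_{i,j},\qquad t=\max_{i,j}t_{i,j},\qquad t_-=\min_it_{i,1}.$$

Fix $\delta>0$ so small that on the ball $\|\beta-\beta^*\|\le2\delta$ the blocks $\beta_i$ are nonzero, the $\phi_n$ are $C^3$, and $e\asymp\|\beta-\beta^*\|^2\asymp\|\nabla\phi\|^2$. The next lemma holds uniformly, however unbalanced the weights are.

**Lemma 2** (One round). *There is $\tau_0>0$ such that, if $\|\beta-\beta^*\|\le\delta$ and $t\le\tau_0$, then the following hold.*

*(a) $\|\beta^+-\beta^*\|\le2\delta$, and $q_{i,j}^+=q_{i,j}(1+O(t))$.*

*(b) $e^+\le(1-ct_-)e+Ct^3$.*

*(c) For $j\ge2$,*

$$D_{i,j}^+-D_{i,j}=hV_i\left[\frac{1+O(t+\sqrt e)}{q_{i,1}}-\frac{\mathbf 1_{j\le\ell}\,\rho_i+O(t+\sqrt e)}{q_{i,j}}\right].$$

*(d) Let $1\le\ell_0\le\ell$, with $\ell_0=1$ or $d=1$. Suppose that $t_{i,j}=t_{i,1}$ for $j\le\ell_0$ and $t_{i,j}\le t'$ for $j>\ell_0$. Then*

$$\|\beta^+-\beta^*\|\ge ct^2-C(t^3+\sqrt e+t').$$

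Its proof is deferred to Section VII-C.

### B. Proof of Proposition 1

Near the gradient flow path, one round maps $w$ to $w-\eta K\nabla F(w)+O(\eta^2)$. By convergence of Euler's method on a fixed time interval, there is a round $r'=O(1/\eta)$ at which $\|\beta-\beta^*\|$ is below any prescribed constant. Until then the gradients are bounded. Lemma 1 therefore gives $D^{r'}=D(0)+O(\eta)=D(hr')+O(\eta)$.

Now consider rounds $r'\le r\le\bar s/h$, as long as $\|\beta^r-\beta^*\|\le\delta$ and $\|D^r-D(hr)\|\le1$. All $q_{i,j}$ then lie in a fixed compact subset of $(0,\infty)$. Hence $t\asymp t_-\asymp\eta$ and $q_{i,1}=Q_i(D_i)+O(\sqrt e)$. Lemma 2(b) gives

$$e_r\le(1-c\eta)^{r-r'}e_{r'}+C\eta^2.\tag{3}$$

If $e_{r'}$ is small enough, (3) and Lemma 2(a) preserve the first condition.

By Lemma 2(c), $D^r$ follows Euler's method for (2) with step $h$ and an error $O(h(\eta+\sqrt{e_r}))$ per round. By (3), these errors sum to $O(\eta+h/\eta)=O(\eta)$. The discrete Gronwall inequality gives $D^r=D(hr)+O(\eta)$, which preserves the second condition. Finally, (3) gives $e_r=O(\eta^2)$ for $r\ge\eta^{-3/2}$. ∎

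### C. Deferred Proof of Lemma 2

Let unprimed weights denote values at the start of the round, and primed weights denote running values. Use the coordinates

$$\omega_i=a_{i,2}\cdots a_{i,L}\,u_i',\qquad b_{i,j}=a'_{i,j}/a_{i,j}.$$

The losses become $\psi_n(\omega,b)=\phi_n\big((\omega_i\prod_jb_{i,j})_i\big)$, and the round starts at $x^0=(\beta,\mathbf 1)$. The update is (1) for $\psi_n$, with step size $\|\beta_i\|^2t_{i,1}$ for $\omega_i$ and $t_{i,j}$ for $b_{i,j}$. Let $P$ be the diagonal matrix of these step sizes.

The $\psi_n$ are fixed $C^3$ functions. Thus all iterates of the round lie within $O(t)$ of $x^0$, which proves (a). Also, $\beta^+$ is a fixed $C^2$ function of $\beta$ and $(t_{i,j})$, including where some $t_{i,j}=0$.

For (b), let $g=\mathbb E_n\nabla\psi_n(x^0)$. The aggregated point is $x^0-KP(g+\xi)$ with $\|\xi\|=O(t)$. Write $\|x\|_P^2=x^\top Px$. For small $\tau_0$, Taylor's theorem and Young's inequality give

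$$e^+-e\le-Kg^\top P(g+\xi)+Ct\|g+\xi\|_P^2\le-\tfrac K4\|g\|_P^2+Ct^3 .$$

The $\omega$-component of $g$ is $\nabla\phi(\beta)$, so $\|g\|_P^2\ge ct_-e$.

For (c), the gradients in Lemma 1 satisfy

$$g_{n,j}^k=\pm q_{i,j}^{-1/2}\big(g^*_{n,j}+O(t+\sqrt e)\big),$$

with a sign independent of $n$ and $k$. Here $g^*_{n,1}=\|\beta_i^*\|G_{n,i}$, and $g^*_{n,j}=\langle\beta_i^*,G_{n,i}\rangle$ for $j\ge2$. These have mean zero, and their mean squares are $V_i$ and $\rho_iV_i$. Therefore

$$q_{i,j}Y_{i,j}=\mathbf 1_{j\le\ell}\,K(K-1)\,\mathbb E_n\|g_{n,j}^*\|^2+O(t+\sqrt e).$$

Since $D_{i,j}^+-D_{i,j}=\eta^2(Y_{i,1}-Y_{i,j})$, (c) follows.

For (d), the claim is trivial if $t\le t'$, so assume $t=\max_it_{i,1}$. Replacing $\beta$ by $\beta^*$, and $t_{i,j}$ by $0$ for $j>\ell_0$, changes $\beta^+$ by $O(\sqrt e+t')$. Make these replacements and put $\theta_i=\ell_0\|\beta_i^*\|^2t_{i,1}$.

After $k$ steps, the product of client $n$ has blocks $\beta_i^*-k\theta_iG_{n,i}+O(t^2)$. If $\ell_0>1$, then $d=1$ and $b_{i,j}=1-kt_{i,1}\beta_i^*G_{n,i}+O(t^2)$ for $2\le j\le\ell_0$. Since $\nabla_{\omega_i}\psi_n=(\prod_jb_{i,j})\nabla_{\beta_i}\phi_n$, in both cases we obtain at step $k$

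$$\langle\beta_i^*,\mathbb E_n\nabla_{\omega_i}\psi_n\rangle=-k\,(B_{\ell_0}\theta)_i+O(t^2).$$

When $\ell_0>1$, symmetry gives $b_{i,j}=\omega_i/\beta_i^*$ for $2\le j\le\ell_0$, so the $\ell_0$ moving layers contribute equally. Summing over $k$ yields

$$\langle\beta_i^*,\beta_i^+-\beta_i^*\rangle=\tbinom K2\,\theta_i(B_{\ell_0}\theta)_i+O(t^3).$$

If $\theta\ne0$ and $\theta_i(B_{\ell_0}\theta)_i=0$ for all $i$, then the principal submatrix on the support of $\theta$ is singular. Assumption 2 forbids this. By compactness and homogeneity, $\max_i|\theta_i(B_{\ell_0}\theta)_i|\ge c\|\theta\|^2\ge ct^2$. ∎

## VIII. Proof of Proposition 2

The branches of (2) are independent, so fix one and drop the index $i$. Change time by $dy=V\,ds/Q$. Then

$$
\frac{dD_j}{dy}=1-\frac{\mathbf 1_{j\le\ell}\,\rho}{1+D_j/Q(D)},\qquad s(y)=\frac1V\int_0^yQ\,dy'.\tag{4}
$$

On the orthant $D\ge0$, this vector field has entries in $[0,1]$. It is nondecreasing in every coordinate of $D$ and nonincreasing in $\ell$. The solution therefore exists for all $y\ge0$, and each $dD_j/dy$ is nondecreasing.

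By Assumption 3 and conservation of $D$ along the gradient flow,

$$\mu:=\min_{i,\ j\ge2}\big(1-\rho_iq_{i,1}/q_{i,j}\big)\Big|_{w^\infty}>0 .$$

Hence $dD_j/dy\ge\mu$, and $Q\le\|\beta_i^*\|^2(\mu y)^{-(L-1)}$. Since $L\ge3$, the time $s(\infty)$ is finite. All $D_j$ tend to infinity as $s\uparrow s(\infty)$.

We compare cuts by the standard argument for monotone systems [22]. Start Picard iteration for (4) from the constant function $D(0)$. The iterates increase, are bounded on bounded intervals, and converge to the solution. By induction, each iterate for cut $\ell+1$ is at most the corresponding iterate for cut $\ell$. Thus $D^{(\ell+1)}(y)\le D^{(\ell)}(y)$.

The inequality is strict in coordinate $\ell+1$ for $y>0$, because $\rho>0$. So $Q^{(\ell+1)}(y)>Q^{(\ell)}(y)$, and $s(\infty)$ strictly increases with $\ell$. The same holds for its minimum over branches, which is $s_\ell$.

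Finally, a given time $s>0$ corresponds to a smaller $y$ under cut $\ell+1$. Since $Q$ decreases in $y$, it is also strictly larger at equal $s$. ∎

## IX. Proofs of Theorems 1 and 2

### A. Preliminaries

Choose $\tau\le\tau_0$ small, then $\varepsilon$ small in terms of $\tau$. For $0<\bar s<s_\ell$, put $r_0=\lfloor\bar s/h\rfloor$ and take $\eta$ small. By Proposition 1, $e=O(\eta^2)$ and $t=O(\eta)$ at round $r_0$.

Let $r_1$ be the first round after $r_0$ with $t\ge\tau/2$ or $e>\varepsilon$. Within the $2\delta$-ball, $e\le\varepsilon$ implies $\|\beta-\beta^*\|\le\delta$. By induction, Lemma 2 therefore applies in all rounds $r_0\le r<r_1$. Clearly $T_\ell\ge r_1$.

**Lemma 3** (Exit). *If $r_1<\infty$ and the hypothesis of Lemma 2(d) holds at round $r_1$ with $t'=O(\eta)$, then $T_\ell\le r_1+1$.*

*Proof.* If $e_{r_1}>\varepsilon$, we are done. Otherwise $\tau/2\le t\le\tau$ by Lemma 2(a). Lemma 2(d) gives

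$$\|\beta^+-\beta^*\|\ge c\tau^2-C(\tau^3+\sqrt\varepsilon+\eta)\ge c\tau^2/2.$$

Hence $e^+\ge c'\tau^4>\varepsilon$. ∎

### B. Proof of Theorem 1

Proposition 1 gives $\liminf hT_\ell\ge s_\ell$.

For the upper bound, take $\bar s\in(s_\ell/2,s_\ell)$ and put $D^\circ=D(s_\ell/2)$. The slow solution is strictly increasing. So $D^\circ>0$, and $D^{r_0}\ge D^\circ$ for small $\eta$.

Suppose that $D\ge D^\circ$ at a round in $[r_0,r_1)$. For fixed $\|\beta_i\|$, the ratio $q_{i,1}/q_{i,j}$ is nonincreasing in $D_i\ge0$. Hence $\rho_iq_{i,1}/q_{i,j}\le1-\mu+O(\sqrt\varepsilon)$. For small $\tau$ and $\varepsilon$, chosen independently of $\bar s$, Lemma 2(c) gives

$$D_{i,j}^+-D_{i,j}\ge\frac{\mu hV_i}{2q_{i,1}}>0.\tag{5}$$

Thus $D\ge D^\circ$ through round $r_1$. In particular, $t_{i,j}=O(\eta)$ for $j\ge2$.

Take a branch $i$ whose slow solution blows up at $s_\ell$, and let $M=\min_jD_{i,j}$. For $\bar s$ near $s_\ell$ we have $M\ge1$. Before round $r_1$,

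$$1/q_{i,1}=\|\beta_i\|^{-2}\prod_{j\ge2}q_{i,j}\ge cM^{L-1}\ge cM^2 .$$

By (5), $M$ doubles within $1+C/(hM)$ rounds unless $r_1$ comes first. There are $O(\log(1/\eta))$ doublings before $r_1$, because $c\eta M^2\le t<\tau$. Summing over them gives

$$h(r_1-r_0)\le C/M^{r_0}+O\big(h\log(1/\eta)\big),$$

where $M^{r_0}$ is the value at round $r_0$. Lemma 3 with $\ell_0=1$ now yields

$$\limsup_{\eta\to0} hT_\ell\le\bar s+C/\min_jD_{i,j}(\bar s).$$

Letting $\bar s\uparrow s_\ell$ proves the limit. Proposition 2 gives the ordering. The last claim of (i) is Proposition 1 for the later cut $\ell'$, with $s_\ell<\bar s<s_{\ell'}$.

For (ii), Proposition 1 shows that the divergence of layer $1$ tends to $\sum_iV_i/Q_i$. That of layer $j\ge2$ tends to $\sum_i\rho_iV_i/(Q_i+D_{i,j})$, which is no larger. Proposition 2 completes the proof. ∎

### C. Proof of Theorem 2

By symmetry, the client-side weights of each branch remain equal to one another, and so do its server-side weights.

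If $\ell=L$, then $q_{i,j}=|\beta_i|^{2/L}$, so $t\asymp t_-\asymp\eta$ near $\beta^*$. Lemma 2(a,b) keeps $e=O(\eta^2)$ in all rounds after $r_0$. Thus $T_L=\infty$.

Let $\ell<L$ and put $\nu=(L-\ell)/\ell$. Fix any $\bar s\in(0,s_\ell)$. Write $q_i$ for the squared client-side weight and $D_i$ for the server-side imbalance, so that

$$q_i^\ell(q_i+D_i)^{L-\ell}=\beta_i^2 .$$

Proposition 1 gives $D_i^{r_0}\asymp1$. For $r_0\le r<r_1$, Lemma 2(c) shows that $D_i$ increases. Hence $q_i\asymp D_i^{-\nu}$, and

$$D_i^+-D_i\asymp hD_i^\nu,\qquad t_{i,1}\asymp\eta D_i^\nu .$$

Since $t<\tau$, the relative increment of $D_i$ is $O(\eta)$. Summing over rounds gives

$$\int_{D_i^{r_0}}^{D_i^r}x^{-\nu}\,dx\asymp h(r-r_0).\tag{6}$$

*Upper bound.* Before round $r_1$ we have $D_i\le C\eta^{-1/\nu}$. By (6), $h(r_1-r_0)$ is $O(1)$ if $\nu>1$, $O(\log(1/\eta))$ if $\nu=1$, and $O(\eta^{-(1-\nu)/\nu})$ if $\nu<1$. The server-side $t_{i,j}$ are $O(\eta)$, so Lemma 3 applies with $\ell_0=\ell$. Since $2+(1-\nu)/\nu=L/(L-\ell)$, the upper bounds follow.

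*Lower bound.* For $\nu>1$, use $T_\ell\ge r_0$. For the other cases, Lemma 2(b) implies

$$e^+\le\max\{e,\ Ct^3/t_-\}.\tag{7}$$

If $\nu=1$, then (6) gives $c\eta\le t_-\le t\le C\eta\exp(Chr)$. By (7), $e_r\le C\eta^2\exp(3Chr)$.

If $\nu<1$, then (6) gives $D_i\asymp(1+hr)^{1/(1-\nu)}$ in every branch. Thus $t\asymp t_-\asymp\eta(1+hr)^{\nu/(1-\nu)}$. By (7), $e_r\le C\eta^2(1+hr)^{2\nu/(1-\nu)}$.

By Lemma 2(a) and (7), these upper bounds extend to round $r_1$, where $t\ge\tau/2$ or $e>\varepsilon$. Hence $hr_1\ge c\log(1/\eta)$ if $\nu=1$, and $hr_1\ge c\eta^{-(1-\nu)/\nu}$ if $\nu<1$. ∎

## X. Proof of Proposition 3

It suffices to treat one branch. Rescale so that $\|\beta_i^*\|=V=1$. By (4), we must estimate $\int_0^\infty Q\,dy$. Put $\nu=(L-\ell)/\ell$, and let primes denote $y$-derivatives.

We have $Q\le q_j$ for all $j$, so $Q\le1$. Server-side layers satisfy $y\le q_j\le2+y$, since $D_j(0)\le\chi\le1$. Therefore

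$$Q\le C(1+y)^{-\nu}.\tag{8}$$

The reverse inequality holds, up to a constant, while all client-side layers have $q_j\le2Q$. This settles $\ell=1$, so let $\ell\ge2$.

For $2\le j\le\ell$, put $x_j=D_j/Q$ and $\chi_j=x_j+1-\rho$. Then $0\le x_j\le\chi_j$ and $D_j'=\chi_j/(1+x_j)$. Differentiating $\prod_jq_j=1$ gives

$$-Q'=\frac{\sum_{j\ge2}D_j'/q_j}{\sum_{j\ge1}1/q_j}\in[0,1].$$

Since $\chi_j'=(D_j'-x_jQ')/Q$, each $\chi_j$ increases. While $\chi_j\le1$,

$$\frac1{2Q}\le(\log\chi_j)'\le\frac2Q .$$

Let $y_-$ be the first time at which some $\chi_j$ reaches $1$, and $y_+$ the first time at which all have. Since $\chi^2\le\chi_j(0)\le\chi$,

$$\int_0^{y_-}\frac{dy}Q\ge\frac\Lambda2,\qquad \int_0^{y_+}\frac{dy}Q\le4\Lambda .$$

Bound (8) always holds, and its reverse holds up to $y_-$. As $\nu+1=L/\ell$, we obtain $y_-\asymp y_+\asymp\Lambda^{\ell/L}$.

After $y_+$, every $D_j'\ge1/2$. Hence $Q\le\min\{1,(2/(y-y_+))^{L-1}\}$, and this range contributes $O(1)$. Therefore

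$$\int_0^\infty Q\,dy\asymp\int_0^{\Lambda^{\ell/L}}(1+y)^{-\nu}\,dy,$$

which gives the three cases. ∎

## XI. Proofs of Theorem 3 and Corollary 1

### A. Preliminaries

Let $\mathcal H$ be the space of tuples $z=(z_n)$ whose server-side layers agree, with $\|z\|^2=\mathbb E_n\|z_n\|^2$. Identify a model with a constant tuple. Aggregation is then the orthogonal projection $z\mapsto\bar z=\mathbb E_nz_n$, and the perturbations allowed in $\Phi_\ell$ form its kernel.

Update (1) is a gradient step in $\mathcal H$ on $\widehat{\mathcal F}(z)=\mathbb E_nf_n(z_n;\zeta_n)$. This function is convex, nonnegative and $S$-smooth, so $\|\nabla\widehat{\mathcal F}\|^2\le2S\widehat{\mathcal F}$. Let $\mathcal F$ be its mean over mini-batches. Expanding the square and using convexity and $\eta\le1/(2S)$ gives

$$
\mathbb E\|z^{k+1}-x\|^2\le\mathbb E\|z^k-x\|^2-\eta\,\mathbb E\mathcal F(z^k)+2\eta\,\mathbb E\mathcal F(x),\tag{9}
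$$

for any $x\in\mathcal H$ determined before the mini-batch of step $k$ is drawn.

### B. Proof of Theorem 3

*Lower bound.* Fix $u\notin\mathcal W$, and let $v$ attain $\Phi_\ell(u)$. Sum (9) with $x=u+v$ over a round starting at any $w$. By orthogonality, $\|w-x\|^2=\|w-u\|^2+\|v\|^2$ and $\|w^+-u\|\le\|z^K-x\|$. Hence

$$\mathbb E\|w^+-u\|^2\le\|w-u\|^2+\Phi_\ell(u).$$

Starting from $w^0=u$, we get $\mathbb E\|w^r-u\|^2\le r\Phi_\ell(u)$. If $R_\ell<\infty$, the triangle inequality in $L^2$ gives

$$\operatorname{dist}(u)\le\sqrt{R_\ell\Phi_\ell(u)}+\operatorname{dist}(u)/2.$$

Thus $R_\ell\ge\kappa_\ell/4$. Also $R_\ell\ge1$, since $\mathcal W$ is not the whole space.

*Upper bound.* Assume $\kappa_\ell<\infty$. For a round starting at $w$, put

$$A=\eta\sum_{k<K}\mathbb E\mathcal F(z^k),\qquad B=\mathbb E\|z^K-\bar z^K\|^2 .$$

Summing (9) with $x$ the point of $\mathcal W$ nearest to $w$ gives

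$$\mathbb E\operatorname{dist}(w^+)^2\le\operatorname{dist}(w)^2-A-B.\tag{10}$$

Choose a deterministic $k<K$ with $\eta K\,\mathbb E\mathcal F(z^k)\le A$. As in last-iterate analyses [23], use $x=z^k$ in (9) for the remaining steps. This gives $\mathbb E\|z^K-z^k\|^2\le2A$, and therefore $\mathbb E\|z^k-\bar z^k\|^2\le4A+2B$. Taking $v=z^k-\bar z^k$ in the definition of $\Phi_\ell$ shows that $\mathbb E\Phi_\ell(\bar z^k)\le6A+2B$. Consequently,

$$\mathbb E\operatorname{dist}(w^+)^2\le2\kappa_\ell\,\mathbb E\Phi_\ell(\bar z^k)+2\,\mathbb E\|z^K-z^k\|^2\le(12\kappa_\ell+4)(A+B).$$

With (10), this yields

$$\mathbb E\operatorname{dist}(w^+)^2\le\Big(1-\frac1{12\kappa_\ell+5}\Big)\operatorname{dist}(w)^2 .$$

Hence $R_\ell\le\lceil(12\kappa_\ell+5)\log4\rceil\le17\kappa_\ell+8$.

*Monotonicity.* A later cut allows more perturbations, so $\Phi_\ell$ is nonincreasing in $\ell$ and $\kappa_\ell$ is nondecreasing. For $\ell\le\ell'$, we get $R_\ell\le17\kappa_{\ell'}+8\le76R_{\ell'}$. ∎

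### C. Proof of Corollary 1

(i) Let $\xi$ stack the residuals $\sqrt{p_n}(J_nw-y_n)$. Since $\Theta\succ0$, the vector $\xi$ takes every value, and $\operatorname{dist}(w)^2=\xi^\top\Theta^{-1}\xi$.

Let $U$ map an allowed perturbation $v$ to $(\sqrt{p_n}J_nv_n)_n$. In layer $j\le\ell$, its adjoint is

$$(U^*\xi)_{n,j}=J_{n,j}^\top\xi_n/\sqrt{p_n}-J^{(j)\top}\xi.$$

Hence $UU^*=\sum_{j\le\ell}(\widetilde\Theta_j-\Theta_j)$. Minimizing the quadratic gives

$$\Phi_\ell(w)=\min_v\big\{\eta K\|\xi+Uv\|^2+\|v\|^2\big\}=\xi^\top\big(I/(\eta K)+UU^*\big)^{-1}\xi .$$

The largest ratio of the two quadratic forms is the stated eigenvalue.

(ii) Near $w^*$, the set $\mathcal W$ is a $C^2$ manifold. Let $\Pi$ be the projection onto its normal space at $w^*$, which is the row space of the Jacobian.

Fix $r$ and one of the finitely many mini-batch sequences. The $r$-round map is $C^1$ and fixes $\mathcal W$ pointwise. The residuals vanish at $w^*$, so its derivative $\mathcal M$ there is the $r$-round map of the linearized network.

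Write $w^0=\pi+x$, with $\pi$ the nearest point of $\mathcal W$. As $w^0\to w^*$,

$$x=\Pi x+o(\|x\|),\qquad \operatorname{dist}(w^r)=\|\Pi\mathcal Mx\|+o(\|x\|).$$

Every normal direction is attained with $\pi=w^*$. The limit superior is therefore the maximum of $\mathbb E\|\Pi\mathcal Mx\|^2$ over unit normal vectors $x$. This is exactly the worst-case ratio for the linearized network. ∎
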